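# Asymptotic Equivalence for Indirect Data with Non-Gaussian Long-Memory Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete inverse problems with long-memory errors are usually replaced by the fractional Gaussian noise model, on the strength of an invariance principle. We find the Gaussian model that is correct in Le Cam's sense for a class of non-Gaussian errors with known law. The errors are $G(X_i)$, where $G$ is smooth, increasing and bi-Lipschitz, and $X$ is a linear process of fractional ARIMA type with Hurst index $H\in(1/2,1)$. Its innovations have a smooth density and four moments. The transformed signal has Hölder smoothness $s$ and starts from zero at time zero, and the errors before that time are observed.

For affine $G$ and $s>1/2$, the data are asymptotically equivalent to the fractional Gaussian noise model, at a noise level set by Fisher information. For non-affine $G$ and $s>1/(4-4H)$, they are asymptotically equivalent to an explicit pair of Gaussian observations, one of which is the signal in white noise. Under a nondegeneracy condition on the errors this threshold is sharp: over Hölder balls of lower order, the data are asymptotically equivalent to no Gaussian shift experiment. For non-affine $G$ and normal innovations, both conclusions hold without observing the past.

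*Running head:* Non-Gaussian Long-Memory Errors

*Key words:* Asymptotic equivalence, Fisher information, fractional Gaussian noise, Hamiltonian flow, Le Cam distance, linear inverse problem, long-range dependence.

*AMS 2020 Subject Classification.* Primary: 62B15; 62G08; 62M10.

## 1 Introduction

Consider the recovery of a function $f$ from $n$ equally spaced values of $Kf$, where $K$ is a linear operator and the errors have long memory. Wang (1996, 1997) studied this problem through a continuous model driven by fractional Gaussian noise, extending the white noise theory of Donoho (1995). That model has become a standard setting for the subject [see Johnstone and Silverman (1997) and Wishart (2013)]. Wang links it to the discrete data by the convergence of partial sums to fractional Brownian motion. His errors are normal, but the same convergence holds for non-Gaussian linear processes [Davydov (1970)] and for increasing functions of Gaussian processes [Taqqu (1975)]. One may therefore expect the continuous model to describe all such data, as white noise does for independent errors with a smooth density.

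Le Cam's distance makes this question precise. Asymptotic equivalence with a continuous Gaussian model is known for regression with independent normal errors [Brown and Low (1996)] and with independent non-Gaussian errors [Grama and Nussbaum (2002)]. For dependent Gaussian errors, Schmidt-Hieber (2014) treated fractional Gaussian noise and Dette and Kroll (2022) treated increments of Gauss–Markov processes. Grama and Neumann (2006) proved a local equivalence for nonparametric autoregression. For non-Gaussian fractional ARIMA errors, Hallin, Taniguchi, Serroukh and Choy (1999) proved local asymptotic normality with finitely many parameters. We know of no nonparametric equivalence theorem for errors that are both non-Gaussian and long-range dependent.

We prove one for smooth increasing transformations of long-memory linear processes, under the assumptions of Section 2. The equivalent Gaussian model is determined by the Fisher information of the errors, and not by their covariance. It is Wang's model only when the transformation is affine. Otherwise it also contains an observation of $Kf$ in white noise, and we need $Kf$ to have smoothness above $1/(4-4H)$. This number exceeds the classical $1/2$ and tends to infinity as $H\to1$. Under a nondegeneracy condition we show that every Gaussian shift model fails below it.

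The method is to adjoin an artificial Gaussian vector to the data and run a Hamiltonian flow that moves the signal from the data into this vector. The flow is invertible, so it bounds both deficiencies at once, and no strong approximation is needed. Its error is governed by the difference between observed and expected information, whose importance in location problems was stressed by Efron and Hinkley (1978). Here the observed information has long memory itself, and this produces the threshold. The flow is borrowed from hybrid Monte Carlo [Duane, Kennedy, Pendleton and Roweth (1987)]. Building an equivalence from coarse to fine scales goes back to Brown, Carter, Low and Zhang (2004).

Section 2 describes the data, and Section 3 defines the Gaussian models. Section 4 states the results, which are proved in Section 5.

## 2 Non-Gaussian Long-Memory Model

Let $f$ belong to a class $\mathcal F$ and write $g=Kf$. We assume throughout that $g$ is continuous on $(-\infty,1]$ and vanishes on $(-\infty,0]$. The observations are

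$$y_i=g(i/n)+\varepsilon_i,\qquad \varepsilon_i=G(X_i). \tag{1}$$

Let $\mathcal E_n$ be the experiment of observing $y_1,\dots,y_n$. Let $\mathcal E_n^+$ be that of observing all $y_i$ with $i\le n$, which adds the signal-free past. The law of the errors is known and satisfies the following conditions, where $1/2<H<1$ and $d=H-1/2$.

**(A1)** $X_i=\sum_{k\ge0}b_k\xi_{i-k}$ and $\sum_{k\ge0}\pi_kX_{i-k}=\xi_i$. Here $b_0=\pi_0=1$, $\sum_k\pi_k=0$ and, for some $c_\pi>0$,

$$\pi_k=-\frac{c_\pi d}{\Gamma(1-d)}\,k^{-1-d}+O(k^{-2-d}),\qquad b_k\sim\frac{k^{d-1}}{c_\pi\Gamma(d)}.$$

**(A2)** The $\xi_i$ are i.i.d. with mean zero, finite fourth moment and density $e^{-\ell}$, where $\ell\in C^3(\mathbb R)$ and $\ell'',\ell'''$ are bounded.

**(A3)** $G\in C^4(\mathbb R)$, its first four derivatives are bounded, and $\inf G'>0$.

Condition (A1) holds for every causal and invertible fractional ARIMA filter with memory parameter $d$. Condition (A2) allows normal and logistic innovations, and Student innovations with more than four degrees of freedom.

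We use two conditions on the signals. The first gives equivalence and the second gives non-equivalence.

**(S$_s$)** The functions $Kf$, $f\in\mathcal F$, form a bounded subset of the Hölder space $C^s[0,1]$.

**(R$_s$)** For some $L>0$, every $g\in C_c^\infty(0,1)$ with $\|g\|_{C^s}\le L$ agrees on $[0,1]$ with some $Kf$, $f\in\mathcal F$.

The model of Wang (1997), observed up to time one, is

$$Y(dx)=g(x)\,dx+\epsilon_nB_H(dx),\qquad x\le1. \tag{2}$$

Here $B_H(x)=\Gamma(d+1)^{-1}\int\{(x-t)_+^d-(-t)_+^d\}\,W(dt)$, and $W$ is a Brownian motion [Mandelbrot and Van Ness (1968)].

## 3 Le Cam Distance and Gaussian Models

**Le Cam distance.** The deficiency of one experiment with respect to another is the smallest total variation error, uniform in the parameter, with which a Markov kernel turns the first into the second. The distance $\Delta$ is the larger of the two deficiencies. Two sequences of experiments are *asymptotically equivalent* if $\Delta\to0$. For any loss with values in $[0,1]$, Bayes risks and minimax risks differ by at most $\Delta$.

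By a *Gaussian shift* we mean the observation of countably many variables $\Lambda_k(g)+Z_k$. The $\Lambda_k$ are linear, and $(Z_k)$ is any Gaussian sequence whose law does not depend on $g$.

**Information constants.** Put $a=1/G'$, $\bar a=Ea(X_0)$ and $I=E\ell'(\xi_0)^2=E\ell''(\xi_0)$. Define

$$A=\sum_{k\ge0}\pi_ka(X_{-k}),\qquad \zeta=\ell'(\xi_0)A-a'(X_0),$$

$$J=E\zeta^2,\qquad \kappa=E\{\zeta\,\ell'(\xi_0)\},\qquad J_0=J-\kappa^2/I.$$

The variable $\zeta$ is the score of one observation, given its past, for a shift of the whole series. Since $\partial A/\partial\xi_0=a'(X_0)$, integration by parts in $\xi_0$ gives

$$J=Ea'(X_0)^2+E\{\ell''(\xi_0)A^2\},\qquad \kappa=\operatorname{cov}\{\ell''(\xi_0),a(X_0)\}. \tag{3}$$

If $G$ is affine, then $J=J_0=\kappa=0$. If the innovations are normal, then $\kappa=0$.

If $G$ is not affine, then $J_0>0$. Indeed, $J_0=E\{\zeta-\kappa\ell'(\xi_0)/I\}^2$. If this vanishes, then for almost every past $(A-\kappa/I)e^{-\ell(\xi_0)}$ is constant in $\xi_0$. Being integrable, it is zero, and so $a$ is constant.

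Write $\mathcal J(x)$ for the value of $J$ when $G$ is replaced by $G(\cdot+x)$. By (3), $\mathcal J$ is continuously differentiable. We call the errors *nondegenerate* if $\mathcal J'(0)\ne0$. This forces $G$ to be non-affine.

**The Gaussian model.** For $g$ Hölder of order above $d$, let

$$D^dg(x)=\frac{d}{\Gamma(1-d)}\int_0^\infty\frac{g(x)-g(x-t)}{t^{1+d}}\,dt.$$

With independent Brownian motions $W_1$ and $W_2$, the experiment $\mathcal G_n$ consists in observing, on $[0,1]$,

$$\begin{aligned}
Y_1(dx)&=J_0^{1/2}g(x)\,dx+n^{-1/2}W_1(dx),\\
Y_2(dx)&=\{\kappa I^{-1/2}g(x)+\bar a\,c_\pi I^{1/2}n^{-d}D^dg(x)\}\,dx+n^{-1/2}W_2(dx).
\end{aligned} \tag{4}$$

The map from $W$ to $B_H$ is causal and has a causal inverse [Pipiras and Taqqu (2002)]. It turns a drift $D^dg$ into a drift $g$ [Samko, Kilbas and Marichev (1993, section 13)]. So when $\kappa=0$, observing $Y_2$ is exactly equivalent to model (2) with

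$$\epsilon_n=\frac{n^{H-1}}{\bar a\,c_\pi\,I^{1/2}}. \tag{5}$$

**Examples.**

*Example 1. Fractional integration.* Let $(Kf)(x)=\Gamma(\alpha)^{-1}\int_0^x(x-t)^{\alpha-1}f(t)\,dt$, with $K$ the identity when $\alpha=0$. This covers integration and the Abel transform. Let $\mathcal F$ consist of the functions in a Hölder ball of order $\sigma$ on $(-\infty,1]$ that vanish on $(-\infty,0]$. Fractional integration raises Hölder smoothness by $\alpha$, so (S$_s$) holds for $s<\sigma+\alpha$ and (R$_s$) holds for $s>\sigma+\alpha$. For a ball of functions in $B^\sigma_{p,q}$ supported in $[0,1]$, (S$_s$) holds for $0<s<\sigma+\alpha-1/p$.

*Example 2. Skewed errors.* Let the innovations be normal and $G(x)=x+c\{1+(x-x_0)^2\}^{1/2}$, with $0<|c|<1$. Then $\mathcal J$ is positive and tends to zero at infinity. It is real analytic, because the expectations in (3) are Gaussian convolutions in $x$. Hence the errors are nondegenerate for all $x_0$ outside a discrete set.

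## 4 Main Results

**Theorem 1.** *Assume (A1)–(A3) and (S$_s$).*

*(a) If $G$ is affine and $s>1/2$, then $\Delta(\mathcal E_n^+,\mathcal G_n)\to0$. In this case $\mathcal G_n$ is model (2) with noise level (5).*

*(b) If $G$ is not affine and*

$$s>\frac1{4-4H},$$

*then $\Delta(\mathcal E_n^+,\mathcal G_n)\to0$.*

*(c) If in (b) also $s>1/(4H-2)$, then $\mathcal E_n^+$ is asymptotically equivalent to the white noise model $Y(dx)=g(x)\,dx+(nJ)^{-1/2}W(dx)$, $0\le x\le1$.*

*If the innovations are normal, (b) and (c) hold for $\mathcal E_n$ as well.*

**Theorem 2.** *Assume (A1)–(A3), nondegenerate errors, and (R$_s$) for some $0<s<1/(4-4H)$. Then for every sequence $\mathcal H_n$ of Gaussian shifts,*

$$\liminf_{n\to\infty}\Delta(\mathcal E_n^+,\mathcal H_n)>0.$$

*If the innovations are normal, the same holds for $\mathcal E_n$.*

**Corollary.** *Assume (A1)–(A3), (S$_s$) for some $s>1/(4-4H)$, and (R$_{s'}$) for some $s'$. Then $\mathcal E_n^+$ is asymptotically equivalent to model (2) for some sequence $\epsilon_n$ if and only if $G$ is affine. In that case the ratio of $\epsilon_n$ to (5) must tend to one.*

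**Remark 1.** For affine $G$, the invariance principle suggests (5) with $I^{-1}$ replaced by $\operatorname{var}(\xi_0)$. By the Cramér–Rao inequality this is strictly larger unless $\xi_0$ is normal. So in the setting of the Corollary, the invariance principle identifies the right experiment only for Gaussian errors.

**Remark 2.** For a non-affine function of a Gaussian process, (b) says that $y_1,\dots,y_n$ amount to two independent observations of $Kf$. One is in fractional Gaussian noise and the other is in white noise. Under (c) the long memory enters only through the constant $J$. Part (a) is the easy case: after filtering it is a statement about independent errors, close to that of Grama and Nussbaum (2002).

**Remark 3.** For the Hölder balls of Example 1 and nondegenerate errors, a Gaussian shift approximation to $\mathcal E_n^+$ exists if $\sigma+\alpha>1/(4-4H)$ and does not exist if $\sigma+\alpha<1/(4-4H)$. Thus ill-posedness favours the approximation. Informally, the signal has $m\asymp n^{1/(2s+1)}$ effective coordinates. The observed information for each of them fluctuates by a relative amount $(n/m)^{H-1}$, and the squares of these $m$ fluctuations have a small sum exactly when $s>1/(4-4H)$. We do not decide the boundary case, nor the threshold for degenerate errors.

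**Remark 4.** In $\mathcal E_n^+$ it is enough to keep $m_n$ past values, provided $m_n/n\to\infty$ [see the end of Section 5]. We do not identify the limit of $\mathcal E_n$, with no past at all, when the innovations are not normal.

## 5 Proofs

Vector norms are written $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. Vectors in $\mathbb R^n$ are extended by zero, and $g$ also denotes $(g(i/n))_{1\le i\le n}$. Positive constants $c,C$ do not depend on $n$ or $f$.

An *$N$-atom* is a vector $u$ supported on an interval of length at most $2N$, with total variation at most $CN^{-1/2}$. It satisfies

$$|u|_\infty\le CN^{-1/2},\qquad \sum_t|u_{t-k}-u_t|\le CN^{1/2}\min(1,|k|/N). \tag{6}$$

Put $N_j=n2^{-j}$. Let $V_j$ be the space of vectors that are polynomials of degree at most $\lfloor s\rfloor$ on each block $\{i:(p-1)N_j<i\le pN_j\}$, and let $P_j$ be the orthogonal projection onto $V_j$. These spaces are nested. We use only levels with $N_j$ large. The normalized Gram matrix of the rescaled monomials on a block is then close to a fixed nonsingular matrix. So $V_j$ has an orthonormal basis of $N_j$-atoms, $\lfloor s\rfloor+1$ on each block, and $|P_jh|_\infty\le C|h|_\infty$.

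**Transfer of the signal.** We begin with a general location model. Given a random element $r$, let $\varepsilon\in\mathbb R^n$ have density $e^{-\Phi_r}$ with $\Phi_r\in C^1$. One observes $y=g+\varepsilon$, and possibly $r$. Let $S:\mathbb R^n\to\mathbb R^n$ be a $C^1$ map of at most linear growth, which may depend on $r$ only if $r$ is observed. For a nonrandom symmetric matrix $\mathsf J\succeq c\,\mathrm{Id}$, put

$$R(h)=S(\varepsilon+h)-\nabla\Phi_r(\varepsilon)-\mathsf Jh.$$

Let $Q_j$ be the projection onto $V_j$ that is orthogonal for the inner product $v^T\mathsf Jw$. Let $w_j$ be independent Gaussian vectors on $V_j$ with densities proportional to $\exp(-w^T\mathsf Jw/2)$, independent of $(r,\varepsilon)$. Then

$$\operatorname{var}\langle w_j,x\rangle\le C|P_jx|^2,\qquad x\in\mathbb R^n. \tag{7}$$

**Lemma 1.** *Let $T_\omega$ be the flow on $\mathbb R^n\times V_j$ of*

$$\dot y=-z,\qquad \dot z=Q_j\mathsf J^{-1}S(y).$$

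*For fixed $h\in\mathbb R^n$ put $h^\tau=h-(1-\cos\tau)Q_jh$. For $\omega\ge0$, the total variation distance between the laws of*

$$\bigl(r,\ T_\omega(h+\varepsilon,w_j)\bigr)\quad\text{and}\quad\bigl(r,\ h^\omega+\varepsilon,\ \sin\omega\,Q_jh+w_j\bigr)$$

*is at most $C\int_0^\omega E|P_jR(h^\tau)|\,d\tau$.*

*Proof.* Fix $r$. The vector field is $C^1$, grows at most linearly and has zero divergence. So $T_\tau$ is a volume-preserving bijection. The density $p_\tau$ of $(h^\tau+\varepsilon,\ \sin\tau\,Q_jh+w_j)$ is a constant multiple of $\exp\{-\Phi_r(e)-w^T\mathsf Jw/2\}$, where $e=y-h^\tau$ and $w=z-\sin\tau\,Q_jh\in V_j$.

Along the flow, $\dot e=-w$ and $\dot w=Q_j\{\mathsf J^{-1}S(y)-h^\tau\}$. Since $w^T\mathsf JQ_j=w^T\mathsf J$,

$$-\frac{d}{d\tau}\log(p_\tau\circ T_\tau)=\langle w,\ S(e+h^\tau)-\nabla\Phi_r(e)-\mathsf Jh^\tau\rangle.$$

Multiply by $p_\tau\circ T_\tau$, integrate in $\tau$ and in space, and use the preservation of volume. This gives

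$$\|p_\omega\circ T_\omega-p_0\|_{L^1}\le\int_0^\omega E\{|\langle w_j,R(h^\tau)\rangle|\mid r\}\,d\tau.$$

Now apply (7) and average over $r$. ∎

**Proposition.** *Let $0<\beta\le1/2$ and $s>1/(4\beta)$. Suppose that every signal $g$ is within $C2^{-js}$ of $V_j$ in the norm $|\cdot|_\infty$. Suppose also that there are constants $\eta,\bar J>0$ such that, for all $h$, all $N$-atoms $u$ with $N\le n$, and all $j$ with $N_j$ large,*

*(i) $|\mathsf Jh|_\infty\le C|h|_\infty$ and $|\mathsf Ju-\bar Ju|_1\le CN^{1/2-\eta}$;*

*(ii) $E\langle h,\nabla\Phi_r(\varepsilon)\rangle^2\le C|h|^2$ and $\operatorname{var}\langle u,\varepsilon\rangle\le Cn^{1-2\eta}$;*

*(iii) $E|P_jR(h)|\le C\{n^{1/2}N_j^{-\beta}|h|_\infty+n^{1/2}|h|_\infty^2+N_j^{-\eta}\}$.*

*Then the location model is asymptotically equivalent to observing $g+N(0,\mathsf J^{-1})$.*

*Proof.* Choose $0<\delta<1/2$ with $\delta(s+1)<\eta$ and $(1-\delta)s>1/2$. Take $2^{j_0}\asymp n^\delta$ and $2^{j_1}\asymp n^{1-\delta}$, and consider $j_0\le j\le j_1$.

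For $v\in V_j$, condition (i) gives $|P_j\mathsf Jv-\bar Jv|_\infty\le CN_j^{-\eta}|v|_\infty$. Take $v=Q_jh$, for which $P_j\mathsf Jv=P_j\mathsf Jh$. For large $n$ we obtain

$$|Q_jh|_\infty\le C|h|_\infty,\qquad\text{and hence}\qquad |g-Q_jg|_\infty\le C2^{-js}. \tag{8}$$

Define $\omega_j\in(0,\pi/2)$ by $\cot\omega_j=\lambda_j=n^{1/2}2^{-j(s+1/2)}$. Put

$$z_{j_0}=P_{j_0}g+\lambda_{j_0}w_{j_0},\qquad h_{j_0}=g-z_{j_0},$$

and for $j>j_0$,

$$z_j=\sin\omega_j\,Q_jh_{j-1}+w_j,\qquad h_j=h_{j-1}^{\omega_j}-\lambda_jz_j=h_{j-1}-Q_jh_{j-1}-\lambda_jw_j.$$

By induction $g-h_j\in V_j$, so $h_j=g-Q_jg-\lambda_jw_j$ for $j>j_0$. By (7) the coordinates of $w_j$ have variance at most $C/N_j$. Therefore

$$E|h_j|_\infty^2\le C2^{-2js}\log n. \tag{9}$$

Let $\mathcal T_j$ be the experiment of observing $z_{j_0},\dots,z_j$ and $h_j+\varepsilon$, together with $r$ if it is observed. Let $\mathcal T$ be that of observing only $z_{j_0},\dots,z_{j_1}$. We pass from the location model to $\mathcal T$ in three steps.

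First, $y$ is recovered exactly from $\mathcal T_{j_0}$ by addition. Conversely, from $y$ one can form $P_{j_0}(y-E\varepsilon)+\lambda_{j_0}w_{j_0}$ in place of $z_{j_0}$. Conditioning on $(r,\varepsilon)$ and using (ii), the total variation error is at most

$$C\lambda_{j_0}^{-1}E|P_{j_0}(\varepsilon-E\varepsilon)|\le C2^{j_0(s+1)}n^{-\eta}\to0.$$

Second, adjoin $w_j$ to $\mathcal T_{j-1}$, apply $T_{\omega_j}$, and then apply $(y,z)\mapsto(y-\lambda_jz,z)$. These maps are bijections that do not involve $g$, so the resulting experiment is exactly equivalent to $\mathcal T_{j-1}$. Given the earlier $z$'s, $h_{j-1}$ is fixed. Lemma 1, (iii), (8) and (9) therefore give

$$\Delta(\mathcal T_{j-1},\mathcal T_j)\le C\omega_j\{n^{1/2}2^{-js}N_j^{-\beta}+n^{1/2}2^{-2js}+N_j^{-\eta}\}\log n.$$

Since $\omega_j\le C\min(1,\lambda_j^{-1})$, this is at most

$$C\bigl\{\min(2^{j/2},\,n^{1/2}2^{-js})\,(2^j/n)^\beta+2^{-j(s-1/2)}+N_j^{-\eta}\bigr\}\log n.$$

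We have $s>1/2\ge\beta$. So the first term is largest at $2^j=n^{1/(2s+1)}$, where it equals $n^{-(4s\beta-1)/(4s+2)}$. The other two terms are also bounded by negative powers of $n$. The sum over the $O(\log n)$ levels tends to zero.

Third, translating $\varepsilon$ by a fixed $h$ changes the law of $(r,\varepsilon)$ by at most $E|\langle h,\nabla\Phi_r(\varepsilon)\rangle|\le C|h|$ in total variation. Thus

$$\Delta(\mathcal T_{j_1},\mathcal T)\le C\sup_gE|h_{j_1}|\le C(n\log n)^{1/2}2^{-j_1s}\to0.$$

The experiment $\mathcal T$ depends on the errors only through $\mathsf J$. The model with $N(0,\mathsf J^{-1})$ errors also satisfies the hypotheses, with $S(y)=\mathsf Jy$, $R=0$ and $\eta$ reduced to $\min(\eta,1/2)$. Choosing $\delta$ small enough for both, the two models are asymptotically equivalent to the same $\mathcal T$. ∎

**The observed information.** Return to model (1). Let $\Pi$ be the lower triangular $n\times n$ matrix with entries $\pi_{t-i}$, and let $r_t=\sum_{k\ge t}\pi_kX_{t-k}$ for $1\le t\le n$. The vector $r$ is a function of the past. Given the past, $(\varepsilon_1,\dots,\varepsilon_n)$ has density $e^{-\Phi_r}$, where, with $x_i=G^{-1}(e_i)$,

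$$\Phi_r(e)=\sum_t\ell\{(\Pi x+r)_t\}-\sum_i\log a(x_i),$$

$$\partial_i\Phi_r(e)=a(x_i)\{\Pi^T\ell'(\Pi x+r)\}_i-a'(x_i). \tag{10}$$

So $(r,y_1,\dots,y_n)$ is sufficient in $\mathcal E_n^+$, and $\nabla\Phi_r$ is $C^1$ with at most linear growth. The observed information $\mathsf M=\nabla^2\Phi_r(\varepsilon)$ satisfies

$$\begin{aligned}
u^T\mathsf Mh={}&\sum_{k,l\ge0}\pi_k\pi_l\sum_{t=1}^nu_{t-k}h_{t-l}\,\ell''(\xi_t)\,a(X_{t-k})\,a(X_{t-l})\\
&+\sum_{k\ge0}\pi_k\sum_{t=1}^nu_{t-k}h_{t-k}\,\ell'(\xi_t)\,(aa')(X_{t-k})-\sum_{t=1}^nu_th_t\,(aa'')(X_t).
\end{aligned}$$

We abbreviate this as

$$u^T\mathsf Mh=\sum_\nu c_\nu\sum_{t=1}^nu_{t-k}h_{t-l}Z_t^\nu,\qquad Z_t^\nu=\varphi_0(\xi_t)\,\varphi_1(X_{t-k})\,\varphi_2(X_{t-l}). \tag{11}$$

Here $k$, $l$ and the $\varphi$'s depend on $\nu$, and $\sum_\nu|c_\nu|<\infty$. The function $\varphi_0$ is $\ell''$, $\ell'$ or $1$. The functions $\varphi_1,\varphi_2$ and their derivatives are uniformly bounded. Integration by parts gives $E\{\ell'(\xi_0)(aa')(X_0)\}-E(aa'')(X_0)=Ea'(X_0)^2$, so by (3),

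$$\sum_\nu c_\nu EZ_0^\nu=J. \tag{12}$$

From now on let

$$\mathsf J=J\,\mathrm{Id}+\kappa\bar a(\Pi+\Pi^T)+I\bar a^2\Pi^T\Pi=J_0\,\mathrm{Id}+\mathsf B^T\mathsf B,\qquad \mathsf B=\kappa I^{-1/2}\mathrm{Id}+\bar aI^{1/2}\Pi. \tag{13}$$

**Lemma 2.** *Let $u$ be an $N$-atom.*

*(a) If the weights $v_t$ are supported on an interval of length at most $2N$, then $\|\sum_tv_t(Z_t^\nu-EZ_t^\nu)\|_{L^4}\le CN^H|v|_\infty$, uniformly in $\nu$. The same holds with $\varepsilon_t$ in place of $Z_t^\nu$.*

*(b) $|u^T(E\mathsf M-\mathsf J)h|\le CN^d|h|_\infty$ for all $h$.*

*(c) There is a random variable $\Gamma_u$ with $E\Gamma_u^2\le CN$ such that, for all $h$,*

$$|u^T\{\nabla\Phi_r(\varepsilon+h)-\nabla\Phi_r(\varepsilon)-\mathsf Mh\}|\le\Gamma_u|h|_\infty^2.$$

*(d) Suppose that the innovations are normal. Let $u$ range over a family of $N$-atoms, at most $C$ of whose supports meet any interval of length $N$. Then*

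$$E\sup_e\sum_u\langle u,\nabla\Phi_r(e)-\nabla\Phi_0(e)\rangle^2\le CN^{-2d}.$$

*Proof.* (a) We use the coupling bound for martingale projections [Wu (2005)]. Put $b_m=0$ for $m<0$. Replacing $\xi_{t-m}$ by an independent copy changes $Z_t^\nu$ in $L^4$ by at most

$$\delta_m=C(|b_m|+|b_{m-k}|+|b_{m-l}|).$$

The martingale increment of $Z_t^\nu$ at time $t-m$, in the filtration of the innovations, therefore has $L^4$ norm at most $\delta_m$. By (A1), $\sum_m|b_mb_{m+i}|\le C(1+|i|)^{2d-1}$. Burkholder's inequality bounds the squared $L^4$ norm of the sum by

$$C\sum_i\Bigl(\sum_t|v_t|\delta_{t-i}\Bigr)^2\le C\sum_{t,t'}|v_tv_{t'}|(1+|t-t'|)^{2d-1}\le CN^{2H}|v|_\infty^2.$$

The argument applies to $\varepsilon_t$ because $G$ is Lipschitz.

(b) Put $\tilde a=a-\bar a$ and $\rho_{kl}=E\{\ell''(\xi_0)\tilde a(X_{-k})\tilde a(X_{-l})\}$. If $k,l\ge1$, then $\rho_{kl}=I\operatorname{cov}\{a(X_{-k}),a(X_{-l})\}$. Also $\rho_{0l}=\operatorname{cov}\{\ell''(\xi_0)\tilde a(X_0),a(X_{-l})\}$. The projections used in (a) thus give $|\rho_{kl}|\le C(1+|k-l|)^{2d-1}$. Moreover,

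$$E\{\ell''(\xi_0)a(X_{-k})a(X_{-l})\}=I\bar a^2+\kappa\bar a(1_{k=0}+1_{l=0})+\rho_{kl},$$

and $J=Ea'(X_0)^2+\sum_{k,l}\pi_k\pi_l\rho_{kl}$ by (3). Hence

$$u^T(E\mathsf M-\mathsf J)h=\sum_{k,l}\pi_k\pi_l\rho_{kl}\Bigl\{\sum_{t=1}^nu_{t-k}h_{t-l}-\langle u,h\rangle\Bigr\}.$$

By (6), the term in braces is at most

$$CN^{1/2}|h|_\infty\min\{1,\max(k,l)/N\}\le CN^d|h|_\infty\max(k,l)^{1/2-d}$$

in absolute value. Now $\sum_{k\le l}|\pi_k\rho_{kl}|\le C(1+l)^{2d-1}$. So the remaining series is bounded by $C\sum_l(1+l)^{-3/2}<\infty$.

(c) Moving from $\varepsilon$ to $\varepsilon+\tau h$, $0\le\tau\le1$, changes each coordinate of $x$ and of $\Pi x+r$ by at most $C|h|_\infty$. So each factor $Z_t^\nu$ in the Hessian changes by at most $C|h|_\infty(1+|\xi_t|)$. Take

$$\Gamma_u=C\sum_\nu|c_\nu|\sum_t|u_{t-k}|(1+|\xi_t|).$$

(d) Here $\ell'(x)=Ix$. By (10), the $i$th coordinate of $\nabla\Phi_r(e)-\nabla\Phi_0(e)$ is at most $C|(\Pi^Tr)_i|$ in absolute value. For $\gamma\ge1+d$,

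$$\sum_{m,m'\ge0}(i+m)^{-\gamma}(i+m')^{-\gamma}(1+|m-m'|)^{2d-1}\le Ci^{1+2d-2\gamma}.$$

By (A1), $\pi_k=O(k^{-1-d})$ and $\pi_{k+1}-\pi_k=O(k^{-2-d})$. So for any innovations satisfying (A2),

$$\|r_i\|_{L^2}\le Ci^{-1/2},\qquad \|r_{i+1}-r_i\|_{L^2}\le Ci^{-3/2}. \tag{14}$$

In particular $\|r_{i+k}-r_i\|_{L^2}\le Ci^{-1/2}\min(1,k/i)$. Write

$$(\Pi^Tr)_i=\sum_{k\le n-i}\pi_k(r_{i+k}-r_i)-r_i\sum_{k>n-i}\pi_k.$$

This gives $\|(\Pi^Tr)_i\|_{L^2}\le C\min(i,n+1-i)^{-1/2-d}$. By (6), the expectation in (d) is at most $C\sum_{p\ge1}N(pN)^{-1-2d}\le CN^{-2d}$. ∎

**Proof of Theorem 1.** Suppose first that $G$ is not affine. We apply the Proposition with $S=\nabla\Phi_r$ and the matrix (13), which satisfies $\mathsf J\succeq J_0\,\mathrm{Id}$. The approximation condition on $g$ follows from (S$_s$) and Taylor's formula.

By (6) and $\sum_k\pi_k=0$,

$$|\Pi u|_1+|\Pi^Tu|_1\le CN^{1/2}\sum_k|\pi_k|\min(1,k/N)\le CN^{1/2-d}.$$

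Therefore

$$|\mathsf Ju-Ju|_1\le CN^{1/2-d}, \tag{15}$$

which gives (i) with $\bar J=J$.

Integration by parts and (11) give $E\langle h,\nabla\Phi_r(\varepsilon)\rangle^2=h^T(E\mathsf M)h\le C|h|^2$. Lemma 2(a) gives $\operatorname{var}\langle u,\varepsilon\rangle\le CN^{2d}$. So (ii) holds with $\eta=\min(d,1-H)$.

By Lemma 2(a)–(c),

$$\|\langle u,R(h)\rangle\|_{L^2}\le C(N^d|h|_\infty+N^{1/2}|h|_\infty^2).$$

Summing squares over the $O(n/N_j)$ basis atoms of $V_j$ gives (iii) with $\beta=1/2-d=1-H$. Hence for $s>1/(4-4H)$, $\mathcal E_n^+$ is asymptotically equivalent to observing $g+N(0,\mathsf J^{-1})$.

For normal innovations we may take $S=\nabla\Phi_0$, which does not use the past. By Lemma 2(d) this adds only $CN_j^{-d}$ to the bound in (iii). So the same conclusion holds for $\mathcal E_n$.

By (13) and sufficiency, observing $g+N(0,\mathsf J^{-1})$ is equivalent to observing

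$$J_0^{1/2}g+N(0,\mathrm{Id})\qquad\text{and, independently,}\qquad \mathsf Bg+N(0,\mathrm{Id}). \tag{16}$$

Next fix $s_1\in(1/2,1)$ with $s_1\le s$, and put $g_\pi(x)=\sum_k\pi_kg(x-k/n)$. Both $g$ and $g_\pi$ are Hölder of order $s_1$ on $(-\infty,1]$, uniformly in $n$ and $f$. Also $(\Pi g)_i=g_\pi(i/n)$.

Suppose now that $G$ is affine. Given the past, the bijection $y\mapsto\Pi G^{-1}(y)+r$ turns the data into $\bar a\Pi g+\xi$. Apply the Proposition to this location model, with smoothness $s_1$, $S(y)_i=\ell'(y_i)$ and matrix $I\cdot\mathrm{Id}$. Conditions (i) and (ii) are immediate. Since

$$R(h)_i=\{\ell''(\xi_i)-I\}h_i+O(h_i^2),$$

condition (iii) holds with $\beta=1/2$. As $J_0=\kappa=0$, we again arrive at (16).

It remains to compare (16) with (4). We have

$$g_\pi(x)=-\sum_{k\ge1}\pi_k\{g(x)-g(x-k/n)\},$$

$$c_\pi n^{-d}D^dg(x)=\frac{c_\pi d}{\Gamma(1-d)}\int_0^\infty\frac{g(x)-g(x-t/n)}{t^{1+d}}\,dt.$$

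The integral over $[0,1]$ is $O(n^{-s_1})$, since $s_1>d$. By (A1), the $k$th summand differs from the contribution of $[k,k+1]$ by at most $Cn^{-s_1}(k^{-1-d}+k^{s_1-2-d})$. So the drifts in (4) are uniformly within $Cn^{-s_1}$ of the step functions whose values are the means in (16). Replacing them by these step functions costs $Cn^{1/2-s_1}\to0$ in total variation. After that, the increments over the $n$ cells are sufficient, and they give (16). This proves (a) and (b).

For (c), use $J\,\mathrm{Id}$ in place of (13). By (15), condition (iii) then holds with $\beta=\min(d,1-H)$. The passage to continuous time is as above. ∎

**Proof of Theorem 2.** Under a Gaussian prior, a Gaussian shift has a nonrandom posterior covariance. We show that in model (1) this covariance fluctuates enough to be detected by a decision problem.

*Step 1. A submodel.* Put $\beta=1-H<1/2$, $N=\lfloor(n/\log^2n)^{1/(1+2\beta)}\rfloor$ and $m=\lfloor n/N\rfloor$. Then

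$$m^{1/2}N^{-\beta}\asymp\log n. \tag{17}$$

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$. For $\theta\in\mathbb R^m$ let

$$g_\theta(x)=c_NN^{-1/2}\sum_{p=1}^m\theta_p\,\psi(nx/N-p+1).$$

The constant $c_N\to1$ is chosen so that the sampled signal is $\mathsf U\theta$, where $\mathsf U$ has orthonormal columns $u_1,\dots,u_m$. These columns are $N$-atoms.

Let $\mathcal Q=[-\log n,\log n]^m$. For $\theta\in\mathcal Q$ we have $\|g_\theta\|_{C^s}\le Cm^sN^{-1/2}\log n$, which tends to zero because $2\beta s<1/2$. By (R$_s$) these signals belong to the model for large $n$.

Give $\theta$ the law $N(0,\mathrm{Id})$ conditioned on $\mathcal Q$. Removing the conditioning changes Bayes risks for bounded losses by $o(1)$. Without it, the posterior in $\mathcal H_n$ is Gaussian with a nonrandom covariance $\Sigma^0\preceq\mathrm{Id}$. Write $v_p=\Sigma^0_{pp}$.

*Step 2. Size of the fluctuations.* Put $\Omega=\mathrm{Id}+\mathsf U^T\mathsf M\mathsf U$ and $\Xi=\Omega-E\Omega$. By (11), $\Xi=\sum_\nu c_\nu\Xi^\nu$, where each $\Xi^\nu$ has at most two nonzero entries in any row or column. By Lemma 2(a), these entries have $L^4$ norm at most $CN^{-\beta}$. Hence

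$$\|\Xi_{pp}\|_{L^4}\le CN^{-\beta},\qquad E\|\Xi\|_{\rm HS}\le Cm^{1/2}N^{-\beta},\qquad E\|\Xi\|_{\rm op}\le Cm^{1/4}N^{-\beta}\to0. \tag{18}$$

The matrix with entries $\sum_{t\le n}u_{p,t-k}u_{p',t-l}$ has operator norm at most one. For fixed $k,l$ and large $N$ it is a multiple of the identity, with a factor that tends to one. By (12) and dominated convergence, $\|E\Omega-(1+J)\mathrm{Id}\|_{\rm op}\to0$. Since $J>0$, with probability tending to one $\Sigma=\Omega^{-1}$ exists and $0\prec\Sigma\preceq\mathrm{Id}$. We work on this event.

For a lower bound, let $L_p=\sum\ell'(\xi_t)$, the sum being over $(p-1)N<t\le pN$. By integration by parts, $E(\Xi_{pp}L_p)$ is the derivative of $E(u_p^T\mathsf Mu_p)$ under a common shift of these $N$ innovations. Under this shift, $X_{(p-1)N+i}$ moves at the rate $b_0+\dots+b_{i-1}\sim c\,i^d$ for $1\le i\le N$. Only such $X$'s occur in (11) when $u=h=u_p$. The derivatives of the factors $\varphi_0$ contribute $O(1)$. Dominated convergence in $\nu$ then gives, uniformly in $p$,

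$$N^{-d}E(\Xi_{pp}L_p)\to c\int_0^1x^d\psi(x)^2dx\ \sum_\nu c_\nu E\{\varphi_0\,(\varphi_1'\varphi_2+\varphi_1\varphi_2')\},$$

with the arguments of the $\varphi$'s as in (11). By (12), applied to $G(\cdot+x)$, the last sum equals $\mathcal J'(0)\ne0$. Since $EL_p^2=NI$, it follows that $\|\Xi_{pp}\|_{L^2}\ge cN^{-\beta}$.

Together with the $L^4$ bound in (18), Hölder's inequality gives $E|\Xi_{pp}|\ge cN^{-\beta}$. As $E\Xi_{pp}=0$, we have $E|\Xi_{pp}-t|\ge\frac12E|\Xi_{pp}|$ for every real $t$. So for any constants $t_p$, the sum $\sum_p|\Xi_{pp}-t_p|$ has mean at least $cmN^{-\beta}$. Its standard deviation is at most $CmN^{-\beta}$. By Cantelli's inequality it exceeds half its mean with probability bounded away from zero.

The identity $\Sigma-(E\Omega)^{-1}=-\Sigma\,\Xi\,(E\Omega)^{-1}$ and (18) show that

$$\|\Sigma-(E\Omega)^{-1}+(1+J)^{-2}\Xi\|_{\rm HS}=o_P(m^{1/2}N^{-\beta}).$$

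The absolute values of the diagonal entries of this matrix therefore sum to $o_P(mN^{-\beta})$. Take $t_p=(1+J)^2\{((E\Omega)^{-1})_{pp}-v_p\}$. By (17), there is $c_0>0$ such that for large $n$,

$$P\Bigl(\sum_p|\Sigma_{pp}-v_p|\ge c_0m^{1/2}\log n\Bigr)\ge c_0. \tag{19}$$

*Step 3. The posterior.* Let $\theta^0$ be the value drawn from the prior. The posterior density in $\mathcal E_n^+$ is proportional on $\mathcal Q$ to

$$\exp\bigl\{-|\theta|^2/2-\Phi_r\bigl(\varepsilon+\mathsf U(\theta^0-\theta)\bigr)\bigr\}.$$

Replacing $\Phi_r$ by its second-order Taylor polynomial at $\varepsilon$ defines a random Gaussian law $\gamma$ on $\mathbb R^m$ with covariance $\Sigma$. By Lemma 2(c), the remainder has Lipschitz constant on $\mathcal Q$ at most

$$CN^{-1}\log^2n\,\Bigl(\sum_p\Gamma_{u_p}^2\Bigr)^{1/2}=O_P\{(m/N)^{1/2}\log^2n\}=o_P(1).$$

The law $\gamma(\cdot\mid\mathcal Q)$ is strongly log-concave with constant one. Under it, a centered function $\varrho$ with Lipschitz constant $t$ satisfies $Ee^{\varrho}\le e^{t^2/2}$ [Ledoux (2001)]. By Pinsker's inequality, the posterior is within $o_P(1)$ of $\gamma(\cdot\mid\mathcal Q)$ in total variation.

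The conditioning can be removed. The prior mass of $\mathcal Q/2$ tends to one, so its posterior mass tends to one in probability. Hence $\gamma(\mathcal Q/2)\ge\gamma(\mathcal Q)/2$ with probability tending to one. Write $\gamma(\mathcal Q/2)=\Psi(x)$, where $\Psi$ is the standard normal distribution function. Since $\Sigma\preceq\mathrm{Id}$, the Gaussian isoperimetric inequality gives

$$\Psi(x+\tfrac12\log n)\le\gamma(\mathcal Q)\le2\Psi(x).$$

Because $\Psi$ is log-concave, this forces $x\ge-1$ for large $n$. So $\gamma(\mathcal Q)\to1$ in probability, and the posterior is within $o_P(1)$ of $\gamma$.

For normal innovations, consider also the law obtained by using $\Phi_0$ in place of $\Phi_r$ in the posterior density. By Lemma 2(d), the exponent changes by a function with Lipschitz constant $O_P(N^{-d})$. By the same argument, this law is within $o_P(1)$ of $\gamma$, and hence of the posterior in $\mathcal E_n^+$. It depends only on $y_1,\dots,y_n$. Taking conditional expectations given these data shows that the posterior in $\mathcal E_n$ is also within $o_P(1)$ of $\gamma$.

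*Step 4. Two decision problems.* Let $t_n=(c_0/6)\,m^{1/2}\log n$. In the first problem one reports a point $\hat\theta$ and a set $B\subset\{1,\dots,m\}$, and succeeds if

$$\sum_{p\in B}(\hat\theta_p-\theta_p)^2\le\sum_{p\in B}v_p-t_n.$$

In the second one reports $\hat\theta$, and succeeds if $|\hat\theta-\theta|^2\le\sum_pv_p+t_n$.

Under a Gaussian posterior, the best $\hat\theta$ in either problem is the mean [Anderson (1955)]. If the covariance is at most $\mathrm{Id}$, the resulting sums of squares have variance at most $2m=o(t_n^2)$. So in $\mathcal H_n$ the Bayes probabilities of success tend to $0$ in the first problem and to $1$ in the second.

In our experiment, consider the events

$$F_1=\Bigl\{\sum_p(v_p-\Sigma_{pp})_+\ge2t_n\Bigr\},\qquad F_2=\Bigl\{\sum_p(\Sigma_{pp}-v_p)\ge2t_n\Bigr\}.$$

By Step 3, the best posterior probability of success can be computed under $\gamma$, up to $o_P(1)$. Choosing $B=\{p:v_p>\Sigma_{pp}\}$ shows that the Bayes probability of success is at least $P(F_1)-o(1)$ in the first problem. In the second it is at most $1-P(F_2)+o(1)$. Therefore $P(F_1)+P(F_2)\le2\Delta+o(1)$.

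Finally,

$$\sum_p|\Sigma_{pp}-v_p|=2\sum_p(v_p-\Sigma_{pp})_++\sum_p(\Sigma_{pp}-v_p).$$

So the event in (19) is contained in $F_1\cup F_2$, and $\liminf\Delta\ge c_0/2$. ∎

**Proof of the Corollary.** Theorem 1(a) gives equivalence for affine $G$. For the other direction, Theorem 1 reduces the question to comparing $\mathcal G_n$ with (2). If these are asymptotically equivalent, then the total variation distances between the laws at the signals $0$ and $g_n$ agree asymptotically in the two models. So if the squared Cameron–Martin norm of $g_n$ has a positive finite limit in one model, it has the same limit in the other. In (2) this squared norm is $\epsilon_n^{-2}\|D^dg_n\|^2$, with norms in $L^2[0,1]$. Let $\psi\in C_c^\infty(0,1)$ be nonzero.

If $G$ is affine, the choice $g_n=n^{H-1}\psi$ shows that the ratio of $\epsilon_n$ to (5) tends to one. If $G$ is not affine, the choice $g_n=n^{-1/2}\psi$ gives

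$$\|D^d\psi\|^2/(n\epsilon_n^2)\to J\|\psi\|^2.$$

Then $\|D^d\psi\|/\|\psi\|$ would not depend on $\psi$. This is false, since the ratio tends to infinity for $\psi(k\,\cdot)$ as $k\to\infty$. ∎

**Proof of Remark 4.** Let $r'$ be the part of $r$ that involves only the last $m_n$ past values. Then $r_i-r_i'$ has the law of $r_{i+m_n}$, and (14) holds for every index. So $E|r-r'|^2\le Cn/m_n$. Replacing $\Phi_r$ by $\Phi_{r'}$ translates the innovations by $r-r'$, which costs at most $CE|r-r'|\to0$ in total variation, uniformly in $g$. After this replacement, the retained observations are sufficient. ∎
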